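\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm,amsfonts,bm,pifont,times}
\usepackage[round]{natbib}
\usepackage[left=1.03in, right=1.03in, top=1.1in, bottom=1.1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\pdet}{{\det}_{+}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bu}{\mathbf{u}}
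\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\beps}{\bm{\epsilon}}
\newcommand{\bzeta}{\bm{\zeta}}
\newcommand{\bom}{\bm{\omega}}

\title{\LARGE{\textbf{Variance Suppression Provably Generalizes: \\ Learning from $k+1$ Clean Labels Where SAM Fails}}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
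Variance-suppressed sharpness-aware optimization (VaSSO) builds the adversary of sharpness-aware minimization (SAM) from a moving average of gradients. It is observed to generalize better than SAM, most visibly under heavy label noise, but its guarantees concern only convergence and gradient estimation. This work proves a generalization gain and identifies its source. With isotropic gradient noise and a vanishing step size, VaSSO with a long memory equilibrates on the interpolating models. The equilibrium density is the pseudo-determinant of the Hessian raised to the power $-\beta/2$, where the radius can set $\beta$ to any value above one. For $k$-sparse regression with a diagonal linear network in dimension $d$, this equilibrium recovers the target in the low-noise limit \textit{if and only if} there are $n\geq k+2(d-k)/(\beta+1)$ samples. When the network can also memorize individual labels, $k+1$ clean labels suffice, however many others are replaced by random values. On the same problem in high dimension, the equilibrium of SAM misses the target for every value of its radius parameter. So does every exact solution of the minimax problem behind SAM. VaSSO also learns a quadratic network from one more sample than the teacher has degrees of freedom, however wide the student. These results describe equilibria, and do not bound the time needed to reach them.
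\end{abstract}

\section{Introduction}

An overparametrized network fits its training data in many ways, and the optimizer decides which fit is returned. Sharpness-aware minimization (SAM) steers this choice by evaluating each gradient at an adversarially perturbed model \citep{foret2021}. \citet{li2023} observed that the perturbation is dominated by gradient noise, so that it is often `friendly' to the data outside the current minibatch. They asked whether a different adversary can generalize better, and proposed VaSSO, which perturbs along a moving average of past gradients. Its largest gain appears under label noise. With $75\%$ label noise on CIFAR10, their test accuracy rises from $75.4\%$ for SAM to $85.0\%$ for VaSSO, and it grows with the memory of the average.

The available theory does not reach this phenomenon. It shows that the average has smaller variance than a single gradient, and hence estimates the linearized sharpness more accurately \citep{li2023,li2025}. It does not say which minimizer VaSSO selects, or whether that minimizer predicts better.

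The present work answers both questions under isotropic Gaussian gradient noise, which is the model used by \citet[Sec.~3.2]{li2023} to discuss VaSSO near an optimum. A stable adversary does improve generalization, but the reason is not a better approximation of the worst-case loss. Stability changes the \textit{kind} of sharpness that is penalized. SAM penalizes the sum of the Hessian eigenvalues, whereas VaSSO with a long memory penalizes their product. A sum is small if many examples are each memorized cheaply. A product is smallest if the data are explained with fewer parameters than examples, which is impossible for random labels.

Our results are as follows.

\begin{enumerate}
\item[\ding{118}] We derive the small-step limits of SAM and VaSSO, with their normalization intact, on any smooth nondegenerate manifold of interpolators of large enough dimension. Both are Langevin diffusions with explicit equilibria (Theorem \ref{thm.limit}).

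\item[\ding{118}] For sparse regression, we find the exact sample complexity of the equilibrium of VaSSO. It falls from $d$ to $k+1$ as the radius grows, for every design in general position (Theorem \ref{thm.sparse}).

\item[\ding{118}] Under label noise, VaSSO needs only $k+1$ clean labels. On the same data, SAM fails for every radius parameter (Theorem \ref{thm.label}), and the exact adversary fails for every radius (Theorem \ref{thm.exact}). To our knowledge, this is the first proof that variance suppression improves generalization.

\item[\ding{118}] The mechanism extends to nonlinear predictors. A quadratic network is learned from one sample beyond the degrees of freedom of the teacher, for any input density (Theorem \ref{thm.quad}).
\end{enumerate}

\textbf{Notation}. Vectors and matrices are set in bold, $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\odot$ is the entrywise product. For $\bH\succeq\mathbf{0}$, the pseudoinverse is $\bH^+$, and $\pdet\bH$ is the product of the nonzero eigenvalues. Positive constants $c$ and $C$ may change from line to line.

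\section{The known, the setting, and the challenge of VaSSO}

This section recalls the two algorithms and states our assumptions. It then shows that an accurate adversary is not enough for generalization.

\subsection{The known}

Let $f(\bx)=\E_{\cB}[f_{\cB}(\bx)]$ be the training loss, where $\bx\in\R^p$ and $\cB$ is a random minibatch. SAM and VaSSO are both motivated by
\begin{align}\label{eq.prob}
\min_{\bx}\max_{\|\beps\|\leq\rho}f(\bx+\beps).
\end{align}
Given a stochastic gradient $\bg_t(\cdot)$, a step size $\eta$ and $\theta\in(0,1]$, they iterate
\begin{align}\label{eq.alg}
\boxed{~\bd_t=(1-\theta)\bd_{t-1}+\theta\bg_t(\bx_t),\qquad \beps_t=\rho\frac{\bd_t}{\|\bd_t\|},\qquad \bx_{t+1}=\bx_t-\eta\bg_t(\bx_t+\beps_t).~}
\end{align}
SAM has $\theta=1$, and VaSSO has $\theta<1$. \citet{li2023} prove that the mean square error of $\bd_t$ is at most $\theta$ times the gradient variance, plus a term that vanishes with the training horizon.

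\subsection{The setting}

We study \eqref{eq.alg} after the training data have been fitted.

\begin{assumption}[smooth losses]\label{as.1}
There are finitely many minibatches, each drawn with positive probability. Every $f_{\cB}$ is nonnegative and infinitely differentiable.
\end{assumption}
\begin{assumption}[manifold of interpolators]\label{as.2}
The set $\Gamma:=\{f=0\}$ is a connected smooth submanifold of dimension $m$, with $0<m<p$. The Hessian $\bH:=\nabla^2f$ has rank $p-m$ on $\Gamma$.
\end{assumption}
\begin{assumption}[isotropic noise]\label{as.3}
The stochastic gradient is $\bg_t(\cdot)=\nabla f_{\cB_t}(\cdot)+\bzeta_t$, where the minibatches $\cB_t$ and the vectors $\bzeta_t\sim\mathcal{N}(\mathbf{0},\bI)$ are all independent.
\end{assumption}

Any batch size is allowed. The noise $\bzeta_t$ can be read as a model, or injected on purpose, and its variance is set to one by rescaling $f$ and $\eta$.

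All our examples are least squares problems, with $f=\frac{1}{2n}\sum_{i=1}^n(h_i(\bx)-y_i)^2$. Let $\bJ$ be the Jacobian of $(h_1,\dots,h_n)$, and let $\bK:=\bJ\bJ^\top$. If $\Gamma$ is nonempty and connected, and $\bK\succ\mathbf{0}$ on $\Gamma$, then Assumption \ref{as.2} holds with $m=p-n$. The nonzero eigenvalues of $\bH$ are then those of $\bK/n$.

\subsection{The challenge: an exact adversary memorizes}\label{sec.challenge}

Label noise is harmful when a network can fit each label separately. The following problem isolates this ability with one extra pair of parameters per example, in the spirit of \citep{liu2022}.

\begin{definition}[noisy-label problem]\label{def.noisy}
The columns of $\bZ\in\R^{n\times d}$ are independent and uniform on the sphere of radius $\sqrt n$. The target $\bw^*$ is a fixed unit vector with $k<n$ nonzero entries. A fixed set of $n_c$ examples is clean, meaning $y^*_i=(\bZ\bw^*)_i$, and all other $y_i^*$ are independent $\mathcal{N}(0,1)$ variables. The observed labels are $\by=\by^*+\tau\bxi$, with independent $\bxi\sim\mathcal{N}(\mathbf{0},\bI)$ and a small $\tau>0$. The network has parameters $\bx=(\bu,\bv,\bu',\bv')\in\R^{2d+2n}$ and outputs
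\begin{align*}
h_i(\bx)=(\bZ\bw)_i+u_i'v_i',\qquad \bw:=\bu\odot\bv.
\end{align*}
\end{definition}

The learner is not told which labels are clean. Only $\bw$ is used at test time, so the excess risk on isotropic inputs is $\|\bw-\bw^*\|^2$.

\begin{theorem}[The exact adversary fails]\label{thm.exact}
In the noisy-label problem, for every $\rho>0$, every global solution of \eqref{eq.prob} satisfies
\begin{align*}
\|\bw\|_\infty\leq\frac{4\|\by\|_\infty}{n},\qquad\text{and hence}\qquad\|\bw-\bw^*\|\geq1-\frac{4\sqrt k\,\|\by\|_\infty}{n}.
\end{align*}
\end{theorem}

Since $\|\by\|_\infty=\cO(\sqrt{\log n})$ with high probability, these solutions are asymptotically no better than predicting zero. If VaSSO succeeds here, it cannot be by solving \eqref{eq.prob} more accurately. We therefore need to know \textit{which interpolators a stable adversary selects}.

\section{The implicit bias of variance suppression}

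This section identifies the long-run behavior of \eqref{eq.alg}, and then explains why memory changes it.

\subsection{Limiting dynamics and equilibria}

For a smooth $V:\Gamma\to\R$, the Langevin diffusion with potential $V$ is the process on $\Gamma$ with generator
\begin{align}\label{eq.gen}
\mathcal{L}\phi=\tfrac12\Delta_\Gamma\phi-\tfrac12\langle\nabla V,\nabla\phi\rangle.
\end{align}
Here $\Delta_\Gamma$ is the Laplace--Beltrami operator, and gradients are taken along $\Gamma$. With $\chi$ denoting the norm of a standard Gaussian vector in $\R^m$, define for $m\geq3$
\begin{align}\label{eq.beta}
\beta=\beta(r):=\E\Big[1-\frac r\chi+\frac{r^2}{\chi^2}\Big]=1-r\,\E[\chi^{-1}]+\frac{r^2}{m-2}.
\end{align}
As the \textit{radius parameter} $r>0$ varies, $\beta$ takes every value in $(1,\infty)$.

\begin{theorem}[Equilibria of SAM and VaSSO]\label{thm.limit}
Suppose that Assumptions \ref{as.1} -- \ref{as.3} hold. Fix $r>0$ and $\bx_0\in\Gamma$, and consider one of the following cases.
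\begin{enumerate}
\item[i)] \textbf{SAM.} Take $\theta=1$ and $\rho=r\sqrt\eta$, and let
\begin{align*}
V=\frac12\log\pdet\bH+\frac{r^2}{p}\tr\bH.
\end{align*}
\item[ii)] \textbf{VaSSO.} Take $\theta=\eta^{1+\alpha}$ with $\alpha\in(0,\frac13)$, and $\rho=r\eta/\sqrt{2\theta}$. Initialize $\bd_{-1}$ as a tangent vector at $\bx_0$ of norm $\sqrt\theta$. Suppose that $m\geq m_0$, where $m_0$ depends only on $\alpha$, and let
\begin{align*}
V=\frac{\beta(r)}{2}\log\pdet\bH.
\end{align*}
\end{enumerate}
Let $X$ be the Langevin diffusion with potential $V$ started at $\bx_0$. If $X$ does not explode, then $(\bx_{\lfloor T/\eta^2\rfloor})_{T\geq0}$ converges weakly to $X$ as $\eta\to0$. If $\int_\Gamma e^{-V}\mathrm{dvol}<\infty$, then $X$ does not explode, and
\begin{align*}
\lim_{T\to\infty}\lim_{\eta\to0}\mathrm{Law}\big(\bx_{\lfloor T/\eta^2\rfloor}\big)=\mu,\qquad\text{where }\mathrm{d}\mu\propto e^{-V}\mathrm{dvol}.
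\end{align*}
\end{theorem}

We call $\mu$ the \textit{equilibrium}, and write $\mu_{\rm SAM}$ and $\mu_{\rm VaSSO}$ for the two cases. In each case, $\rho$ is scaled so that the adversary and the noise act on the same time scale, and $r$ sets their relative strength. The condition $m\geq m_0$ asks that the parameters outnumber the samples by a constant. It is assumed from now on.

\subsection{Additional perspectives on the equilibria}

\textbf{Why memory yields a determinant.} The following calculation is only a guide to the proof. Linearize \eqref{eq.alg} along a Hessian eigenvector with eigenvalue $\lambda$, pass to continuous time, and freeze the gain $\gamma=\rho\theta/(\eta\|\bd_t\|)$. In this direction, the perturbed model $\bx_t+\beps_t$ has stationary variance
\begin{align*}
\frac{\eta}{2\lambda}+\frac{\eta^2\gamma(\gamma-1)}{2(\theta+\eta\lambda)}.
\end{align*}
The drift along $\Gamma$ lowers each eigenvalue in proportion to this variance. If $\theta\gg\eta\lambda$, the second term weighs all eigenvalues equally, which gives the trace. If $\theta\ll\eta\lambda$, the iterate responds to the noise before the average forgets it, and the response cancels more of the noise in sharper directions. The weight becomes proportional to $1/\lambda$, which gives $\sum_i\log\lambda_i$.

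\textbf{The adversary acts as a prior.} For least squares, the coarea formula shows that
\begin{align}\label{eq.nu}
\mathrm{d}\nu:=(\det\bK)^{-1/2}\,\mathrm{dvol}
\end{align}
is Lebesgue measure on $\R^p$ conditioned on fitting the labels. Theorem \ref{thm.limit} thus reads
\begin{align}\label{eq.posterior}
\mathrm{d}\mu_{\rm SAM}\propto\exp\Big(-\frac{r^2}{pn}\tr\bK\Big)\mathrm{d}\nu,\qquad\mathrm{d}\mu_{\rm VaSSO}\propto(\det\bK)^{-(\beta-1)/2}\,\mathrm{d}\nu.
\end{align}
Without an adversary we have $r=0$ and $\beta=1$, so the prior is flat. The prior of SAM is bounded. The prior of VaSSO blows up wherever the gradients of the training outputs become linearly dependent.

\section{Generalization guarantees}

We now evaluate \eqref{eq.posterior} on three learning problems. In each of them, a linear dependence can occur only at the target.

\subsection{Sparse regression}

Let $\bA\in\R^{n\times d}$ with $d>n$. The diagonal linear network has parameters $\bx=(\bu,\bv)\in\R^{2d}$ and outputs $\bA\bw$, where $\bw=\bu\odot\bv$. The labels are $\by=\bA\bw^*+\tau\bxi$, and $\bw^*$ has support $S$ of size $k$, with $1\leq k<n$.

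\begin{assumption}[general position]\label{as.4}
Any $n$ columns of $\bA$ are linearly independent. For each set $I$ of $n-1$ columns, their span does not contain $\bxi$, and it contains $\bA\bw^*$ only if $S\subseteq I$.
\end{assumption}

This holds almost surely when $(\bA,\bxi)$ has a density. The features may be strongly correlated and unevenly scaled.

\begin{theorem}[Exact sample complexity]\label{thm.sparse}
Suppose that Assumption \ref{as.4} holds and $\beta>1$. Define
\begin{align*}
n_*:=k+\frac{2(d-k)}{\beta+1},\qquad\kappa:=\frac{(\beta+1)(n-n_*)}{2}.
\end{align*}
There are $\tau_0,C>0$, depending on $(\bA,\bw^*,\bxi,\beta)$, such that Assumption \ref{as.2} and the following statements hold for $0<\tau\leq\tau_0$ and $0<\varepsilon\leq1$.
\begin{enumerate}
\item[i)] If $n\geq n_*$, the equilibrium exists, and
\begin{align*}
\mu_{\rm VaSSO}\big(\|\bw-\bw^*\|>\varepsilon\big)\leq
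\begin{cases}
C(\tau/\varepsilon)^\kappa&\text{if }n>n_*,\\
C\log(2/\varepsilon)/\log(1/\tau)&\text{if }n=n_*.
\end{cases}
\end{align*}
\item[ii)] If $\frac{2d}{\beta+1}<n<n_*$, the equilibrium exists, but $\lim_{\varepsilon\to0}\sup_{\tau\leq\tau_0}\mu_{\rm VaSSO}(\|\bw-\bw^*\|\leq\varepsilon)=0$.
\item[iii)] If $n\leq\frac{2d}{\beta+1}$, then $\int_\Gamma e^{-V}\mathrm{dvol}=\infty$, and there is no equilibrium.
\end{enumerate}
\end{theorem}

Hence the equilibrium concentrates at $\bw^*$ as $\tau\to0$ if and only if $n\geq n_*$. Above the threshold, the error is of the order of the noise. Once $\beta>2(d-k)-1$, it suffices to have $n=k+1$ samples. This is the sample size of an exhaustive search over supports, since $k$ labels can be fitted by any $k$ columns.

\subsection{Label noise}

We return to the problem of Section \ref{sec.challenge} for our main result.

\begin{theorem}[VaSSO generalizes where SAM fails]\label{thm.label}
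Consider the noisy-label problem.
\begin{enumerate}
\item[i)] Suppose that $n_c\geq k+1$, and choose $r$ so that $\kappa:=\frac12(\beta-1)(n_c-k)-d>0$. Almost surely, there are $\tau_0,C>0$ such that for all $0<\tau\leq\tau_0$ and $0<\varepsilon\leq1$,
\begin{align*}
\mu_{\rm VaSSO}\big(\|\bw-\bw^*\|>\varepsilon\big)\leq C(\tau/\varepsilon)^\kappa.
\end{align*}
\item[ii)] There is an absolute constant $\varepsilon_0>0$ with the following property. If $d\geq8n^2$, then with probability tending to one as $n\to\infty$, for all sufficiently small $\tau>0$,
\begin{align*}
\sup_{r>0}~\mu_{\rm SAM}\big(\|\bw-\bw^*\|\leq\varepsilon_0\big)\leq e^{-\sqrt d}.
\end{align*}
\end{enumerate}
\end{theorem}

Neither the required $\beta$ nor the exponent $\kappa$ depends on the number of corrupted labels, so their fraction may be arbitrarily close to one. The two algorithms use the same network and the same gradient oracle. Together with Theorem \ref{thm.exact}, this shows that a stable adversary can generalize better than both the adversary of SAM and the exact one.

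The reason is a comparison of prices. Under $\tr\bK$, a shared feature costs $n$ times more per unit of weight than a memorizing parameter, because it acts on all $n$ examples. Under $\det\bK$, what matters as $\tau\to0$ is the number of parameters in use. The correct model uses $k$ features and memorizes $n-n_c$ labels. This is fewer than $n$ in total as soon as $n_c>k$.

\subsection{Quadratic networks}

Consider the two-layer network $h_i(\bU)=\|\bU^\top\bz_i\|^2$, where $\bU\in\R^{d\times N}$ has width $N>d$. The teacher gives $y_i^*=\bz_i^\top\bM^*\bz_i$, where $\bM^*\succeq\mathbf{0}$ has rank $k\geq1$. It has $dk-k(k-1)/2$ degrees of freedom.

\begin{theorem}[One sample beyond the degrees of freedom]\label{thm.quad}
Suppose that $(\bz_1,\dots,\bz_n)$ has a density and $n>dk-k(k-1)/2$. Almost surely, for each $\varepsilon>0$ there is $\tau_0>0$ with the following property. If $\|\by-\by^*\|\leq\tau_0$, the set $\Gamma$ is nonempty, and $\bK\succ\mathbf{0}$ on $\Gamma$, then Assumption \ref{as.2} holds, the equilibrium exists, and
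\begin{align*}
\mu_{\rm VaSSO}\big(\|\bU\bU^\top-\bM^*\|\geq\varepsilon\big)\leq C\,2^{-\beta/2},
\end{align*}
where $C$ does not depend on $\beta$.
\end{theorem}

By Sard's theorem, the condition on $\bK$ holds for almost every $\by$. For $k=1$, this is real phase retrieval from $d+1$ measurements. With $d$ measurements, all $2^d$ sign patterns are consistent with the data.

\section{Other related works}

This section places the results among earlier analyses, and states what they leave open.

\textbf{Implicit bias of SAM.} Full-batch SAM lowers the top Hessian eigenvalue, and single-sample SAM lowers the trace \citep{wen2023a,bartlett2023}. Independent random perturbations also lower the trace \citep{orvieto2022,shalova2024}, so part i) of Theorem \ref{thm.limit} is an expected baseline. Diffusion models of SAM appear in \citep{compagnoni2023,luo2025}. Its benefits over gradient descent are studied for diagonal networks in \citep{andriushchenko2022}, and under label noise in \citep{chen2023,baek2024}. The observation that the flattest interpolator may memorize is due to \citet{wen2023b}. These works treat perturbations without memory.

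\textbf{Diffusions along minimizers.} The closest earlier work is \citep{li2022}, which builds on \citep{katzenberger1991}. It proves that SGD with injected label noise lowers the trace, and thereby learns a $k$-sparse target from $\cO(k\log d)$ samples of a random isotropic design. Trace minimization also recovers low-rank matrices from Gaussian measurements \citep{ding2024}. Theorems \ref{thm.sparse} and \ref{thm.quad} need only the degrees of freedom plus one, with no isotropy of the inputs. Our averaging argument uses the perturbed test functions of \citet{kushner1984}, on three separated time scales.

\textbf{Determinant penalties.} Isotropic noise alone produces a log-determinant drift \citep{wei2019,li2022}. This is the flat prior $\beta=1$ in \eqref{eq.posterior}, and amplifying the noise only rescales time. Determinant or volume penalties have also been obtained by shaping the noise to a known subspace or symmetry \citep{wei2019,menon2026}, and by explicit regularization \citep{tahmasebi2024}. VaSSO needs neither. The link between a log-determinant and the sparsest solution comes from sparse Bayesian learning \citep{wipf2004}. Our volume estimates are in the spirit of singular learning theory \citep{watanabe2009}, and Sard's theorem was applied to sets of interpolators by \citet{cooper2021}.

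\textbf{Limitations and open questions.} The limits are taken in the order $\eta\to0$, $T\to\infty$, $\tau\to0$. We give no bound on the mixing time. Because the equilibrium solves combinatorial search problems, we expect it to be exponential in the worst case. The constants $C$ and $1/\tau_0$ depend on the data and may be very large, so minimax bounds at a fixed noise level are not contradicted. The analysis uses isotropic noise, a start on $\Gamma$ with a tangent average, and a memory $\theta\ll\eta$ that is longer than in the experiments of \citet{li2023}. It therefore proves a mechanism, but does not show that this mechanism explains those experiments. Finally, the lower bound for SAM is specific to Definition \ref{def.noisy} and to the scaling $\rho=r\sqrt\eta$, although it is uniform in $r$.

\section{Concluding remarks}

A long memory in the adversary replaces the trace penalty of SAM with a determinant penalty of adjustable strength. The resulting equilibrium learns sparse and low-rank targets from one sample beyond their degrees of freedom. For sparse targets, it also tolerates any number of random labels, on a problem where both SAM and the exact minimax solution fail. Variance suppression thus has a statistical benefit of its own, which no improvement in solving \eqref{eq.prob} can reproduce.

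\begin{thebibliography}{99}\small

\bibitem[Andriushchenko and Flammarion(2022)]{andriushchenko2022}
M.~Andriushchenko and N.~Flammarion. Towards understanding sharpness-aware minimization. \textit{ICML}, 2022.

\bibitem[Baek et~al.(2024)]{baek2024}
C.~Baek, Z.~Kolter, and A.~Raghunathan. Why is SAM robust to label noise? \textit{ICLR}, 2024.

\bibitem[Bartlett et~al.(2023)]{bartlett2023}
P.~L. Bartlett, P.~M. Long, and O.~Bousquet. The dynamics of sharpness-aware minimization: Bouncing across ravines and drifting towards wide minima. \textit{JMLR}, 2023.

\bibitem[Chen et~al.(2023)]{chen2023}
Z.~Chen, J.~Zhang, Y.~Kou, X.~Chen, C.-J. Hsieh, and Q.~Gu. Why does sharpness-aware minimization generalize better than SGD? \textit{NeurIPS}, 2023.

\bibitem[Compagnoni et~al.(2023)]{compagnoni2023}
E.~M. Compagnoni, L.~Biggio, A.~Orvieto, F.~N. Proske, H.~Kersting, and A.~Lucchi. An SDE for modeling SAM: Theory and insights. \textit{ICML}, 2023.

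\bibitem[Cooper(2021)]{cooper2021}
Y.~Cooper. Global minima of overparameterized neural networks. \textit{SIAM J. Math. Data Sci.}, 2021.

\bibitem[Ding et~al.(2024)]{ding2024}
L.~Ding, D.~Drusvyatskiy, M.~Fazel, and Z.~Harchaoui. Flat minima generalize for low-rank matrix recovery. \textit{Information and Inference}, 2024.

\bibitem[Ethier and Kurtz(1986)]{ethier1986}
S.~N. Ethier and T.~G. Kurtz. \textit{Markov Processes: Characterization and Convergence}. Wiley, 1986.

\bibitem[Foret et~al.(2021)]{foret2021}
P.~Foret, A.~Kleiner, H.~Mobahi, and B.~Neyshabur. Sharpness-aware minimization for efficiently improving generalization. \textit{ICLR}, 2021.

\bibitem[Grigor'yan(2009)]{grigoryan2009}
A.~Grigor'yan. \textit{Heat Kernel and Analysis on Manifolds}. AMS, 2009.

\bibitem[Katzenberger(1991)]{katzenberger1991}
G.~S. Katzenberger. Solutions of a stochastic differential equation forced onto a manifold by a large drift. \textit{Ann. Probab.}, 1991.

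\bibitem[Kushner(1984)]{kushner1984}
H.~J. Kushner. \textit{Approximation and Weak Convergence Methods for Random Processes}. MIT Press, 1984.

\bibitem[Li and Giannakis(2023)]{li2023}
B.~Li and G.~B. Giannakis. Enhancing sharpness-aware optimization through variance suppression. \textit{NeurIPS}, 2023. arXiv:2309.15639.

\bibitem[Li et~al.(2025)]{li2025}
B.~Li, Y.~Zhang, and G.~B. Giannakis. VASSO: Variance suppression for sharpness-aware minimization. arXiv:2509.02433, 2025.

\bibitem[Li et~al.(2022)]{li2022}
Z.~Li, T.~Wang, and S.~Arora. What happens after SGD reaches zero loss? A mathematical framework. \textit{ICLR}, 2022.

\bibitem[Liu et~al.(2022)]{liu2022}
S.~Liu, Z.~Zhu, Q.~Qu, and C.~You. Robust training under label noise by over-parameterization. \textit{ICML}, 2022.

\bibitem[Luo et~al.(2025)]{luo2025}
H.~Luo, M.~Harandi, D.~Phung, and T.~Le. Unveiling m-sharpness through the structure of stochastic gradient noise. \textit{NeurIPS}, 2025.

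\bibitem[Menon et~al.(2026)]{menon2026}
G.~Menon, A.~J. Stromme, and A.~Vacher. On the implicit regularization of Langevin dynamics with projected noise. arXiv:2602.12257, 2026.

\bibitem[Orvieto et~al.(2022)]{orvieto2022}
A.~Orvieto, H.~Kersting, F.~Proske, F.~Bach, and A.~Lucchi. Anticorrelated noise injection for improved generalization. \textit{ICML}, 2022.

\bibitem[Shalova et~al.(2024)]{shalova2024}
A.~Shalova, A.~Schlichting, and M.~Peletier. Singular-limit analysis of gradient descent with noise injection. arXiv:2404.12293, 2024.

\bibitem[Tahmasebi et~al.(2024)]{tahmasebi2024}
B.~Tahmasebi, A.~Soleymani, D.~Bahri, S.~Jegelka, and P.~Jaillet. A universal class of sharpness-aware minimization algorithms. \textit{ICML}, 2024.

\bibitem[Tropp(2012)]{tropp2012}
J.~A. Tropp. User-friendly tail bounds for sums of random matrices. \textit{Found. Comput. Math.}, 2012.

\bibitem[Watanabe(2009)]{watanabe2009}
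S.~Watanabe. \textit{Algebraic Geometry and Statistical Learning Theory}. Cambridge University Press, 2009.

\bibitem[Wei and Schwab(2019)]{wei2019}
M.~Wei and D.~J. Schwab. How noise affects the Hessian spectrum in overparameterized neural networks. arXiv:1910.00195, 2019.

\bibitem[Wen et~al.(2023a)]{wen2023a}
K.~Wen, T.~Ma, and Z.~Li. How does sharpness-aware minimization minimize sharpness? \textit{ICLR}, 2023.

\bibitem[Wen et~al.(2023b)]{wen2023b}
K.~Wen, Z.~Li, and T.~Ma. Sharpness minimization algorithms do not only minimize sharpness to achieve better generalization. \textit{NeurIPS}, 2023.

\bibitem[Wipf and Rao(2004)]{wipf2004}
D.~P. Wipf and B.~D. Rao. Sparse Bayesian learning for basis selection. \textit{IEEE Trans. Signal Process.}, 2004.

\end{thebibliography}

\newpage
\appendix
\begin{center}
{\large\bf Supplementary Document for \\ \vspace{0.1cm} ``Variance Suppression Provably Generalizes''}
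\end{center}

\section{Missing proofs for the dynamics}

This appendix proves Theorem \ref{thm.limit}. Its notation is local, and VaSSO is treated first.

\textbf{Geometry.} Fix $T>0$, and let $\mathcal{K}$ be the intersection of $\Gamma$ with a large closed ball. The nearest-point projection $\pi$ onto $\Gamma$ is smooth near $\mathcal{K}$, and functions on $\Gamma$ are extended by composition with $\pi$. At $\bz\in\Gamma$, let $\bP$ be the tangent projector, $\bN=\bI-\bP$, and $\bH_{\cB}=\nabla^2f_{\cB}$. We use three facts.
\begin{enumerate}
\item[(G1)] Each $\nabla f_{\cB}$ vanishes on $\Gamma$, because $f_{\cB}\geq0$ is zero there. Differentiating once along $\Gamma$ gives $\bH_{\cB}\bP=\mathbf{0}$. Differentiating again shows that $\nabla^3f_{\cB}$ vanishes on triples of tangent vectors.
\item[(G2)] The function $F=\phi\circ\pi$ is constant on normal segments. On $\Gamma$, therefore, $\nabla F=\nabla\phi$, the form $\nabla^2F$ vanishes on pairs of normal vectors, and $\tr\nabla^2F=\Delta_\Gamma\phi$.
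\item[(G3)] For tangent $\bt$, we have $\nabla^3f[\bt,\bI]=\langle\bt,\nabla\tr\bH\rangle$ and $\nabla^3f[\bt,\bH^+]=\langle\bt,\nabla\log\pdet\bH\rangle$, where the matrix is contracted with two slots of the tensor. The second identity follows from $\pdet\bH=\det(\bH+\bP)$.
\end{enumerate}

\textbf{Error terms.} Let $\omega:=\eta^{\min\{\alpha,1-3\alpha\}/2}$. Since $\rho$ is a constant multiple of $\eta^{(1-\alpha)/2}$,
\begin{align}\label{eq.small}
\rho,\qquad\frac{\sqrt\eta}{\rho},\qquad\sqrt{\frac\theta\eta},\qquad\frac{\rho^3}{\eta},\qquad\frac{\eta^{3/2}}{\theta}\qquad\text{are all }\cO(\omega).
\end{align}
For a small $\delta>0$, the symbol $\tO(a)$ denotes a quantity bounded by $C\eta^{-c_0\delta}a$. Here $c_0$ is an absolute constant, while $C$ may depend on everything except $\eta$, the iteration and the randomness. Finitely many such estimates are made, so a single $c_0$ serves for all. We fix $\delta$, depending only on $\alpha$, so that $\tO(\omega)=o(1)$. Set $j:=\lceil1/\delta\rceil$ and $m_0:=2j+3$.

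We condition each $\bzeta_t$ on $\|\bzeta_t\|\leq\eta^{-\delta}$. This changes the law of the first $T/\eta^2$ iterates by $o(1)$ in total variation. The noise remains rotation invariant, and has covariance $(1-\cO(\eta))\bI$.

\textbf{Coordinates.} With $\bq_t:=(\eta/\theta)\bd_{t-1}$, iteration \eqref{eq.alg} gives
\begin{align*}
\bq_{t+1}=(1-\theta)\bq_t+\eta\bg_t(\bx_t),\qquad\beps_t=\rho\,\bq_{t+1}/\|\bq_{t+1}\|.
\end{align*}
Drop the index $t$, write $\Delta$ for a one-step increment, and let $\E_t$ be the expectation given $(\bx_t,\bq_t)$ and the past. Evaluating all matrices at $\bz$, define
\begin{gather*}
\bz=\pi(\bx),\qquad\ba=\bx-\bz,\qquad\bb=\bN\bq,\qquad\by=(\ba,\bb),\qquad\bs=\bP\bq/\rho,\\
R=\|\bs\|^2,\qquad\gamma=1/\|\bs\|,\qquad\be=\gamma\bs,\qquad\bv=\ba+\gamma\bb.
\end{gather*}
The variables $\by$, $\bs$ and $\bz$ move on the time scales $1/\eta$, $1/\theta$ and $1/\eta^2$, respectively. Initially, $\by=\mathbf{0}$ and $\|\bs\|=\sqrt2/r$. Let $t_*$ be the first time at which one of the following conditions fails:
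\begin{align}\label{eq.stop}
\bz\in\mathcal{K},\qquad\|\by\|\leq\eta^{1/2-3\delta},\qquad\eta^\delta\leq\|\bs\|\leq\eta^{-\delta}.
\end{align}
Finally, introduce
\begin{gather*}
\bD=\begin{bmatrix}-1&-\gamma\\1&0\end{bmatrix}\otimes(\bH+\bP),\qquad
\bm{\Sigma}=\begin{bmatrix}1&-1\\-1&1\end{bmatrix}\otimes\bN,\\
\bC=\frac12\begin{bmatrix}1+\gamma&-1\\-1&1\end{bmatrix}\otimes\bH^+,\qquad
\bS=\frac12\begin{bmatrix}1+\gamma^{-1}&\gamma^{-1}\\\gamma^{-1}&1+\gamma+\gamma^{-1}\end{bmatrix}\otimes\bI.
\end{gather*}
Direct multiplication gives, under \eqref{eq.stop},
\begin{align}\label{eq.lyap}
\bD\bC+\bC\bD^\top=-\bm{\Sigma},\qquad\bD^\top\bS+\bS\bD=-\bI_2\otimes(\bH+\bP),\qquad\tfrac12\bI\preceq\bS\preceq C\eta^{-\delta}\bI.
\end{align}

\subsection{Useful lemmas}

\begin{lemma}\label{lem.step}
For $t<t_*$, we have
\begin{align}\label{eq.point}
\bx+\beps-\bz=\rho\big(1+\tO(\eta^\alpha)\big)\be+\bv+\tO(\eta^{1/2+\alpha}),
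\end{align}
where the coefficient of $\be$ is a scalar. Moreover, $\Delta\bx=-\eta\bzeta+\tO(\eta^{3/2})$, and
\begin{align*}
\Delta\bz&=-\eta\bP\bzeta+\tO(\eta^{3/2}),&\E_t\Delta\bz&=\tO(\eta^{3/2}),\\
\Delta\by&=\eta(-\bN\bzeta,\bN\bzeta)+\tO(\eta\rho),&\E_t\Delta\by&=\eta\bD\by+\tO(\eta^2\omega/\rho),\\
\Delta\bs&=(\eta/\rho)\bP\bzeta+\tO(\eta),&\E_t\Delta\bs&=-\theta\bs+\tO(\eta^{3/2}).
\end{align*}
\end{lemma}
\begin{proof}
Expanding $\nabla f_{\cB}$ at $\bz$ gives
\begin{align}\label{eq.dq}
\Delta\bq=\eta\bzeta+\eta\bH_{\cB}\ba-\theta\bq+\tO(\eta^2)=\tO(\eta).
\end{align}
Since $\|\bq\|^2=\rho^2R+\|\bb\|^2$, we have $\rho/\|\bq\|=\gamma(1+\tO(\eta^\alpha))$. Also, $\beps$ differs from $\rho\bq/\|\bq\|$ by at most $2\rho\|\Delta\bq\|/\|\bq\|=\tO(\eta)$. Together with $\bq=\rho\bs+\bb$, this proves \eqref{eq.point}.

By (G1) and \eqref{eq.point}, $\nabla f_{\cB}(\bx+\beps)=\bH_{\cB}\bv+\tO(\rho^2+\eta^{1/2+\alpha})$. The error is $\tO(\eta\omega/\rho)$ by \eqref{eq.small}, and thus
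\begin{align}\label{eq.dx}
\Delta\bx=-\eta\bzeta-\eta\bH_{\cB}\bv+\tO(\eta^2\omega/\rho).
\end{align}
It follows that any fixed smooth function of $\bx$, such as $\bz$ or $\bP$, has increment $\tO(\eta)$ with conditional mean $\tO(\eta^{3/2})$. The Jacobian of $\pi$ at $\bx$ is $\bP+\tO(\sqrt\eta)$. Hence \eqref{eq.dx} gives the claims on $\bz$, together with $\Delta\ba=-\eta\bN\bzeta+\tO(\eta^{3/2})$ and $\E_t\Delta\ba=-\eta\bH\bv+\tO(\eta^2\omega/\rho)$.

For the remaining variables, write
\begin{align*}
\Delta\bb=\bN\Delta\bq-\Delta\bP\,(\bq+\Delta\bq),\qquad\rho\Delta\bs=\bP\Delta\bq+\Delta\bP\,(\bq+\Delta\bq).
\end{align*}
The common term is $\tO(\eta\rho)$, and has conditional mean $\tO(\eta^{3/2}\rho)$. Substitute \eqref{eq.dq} and use $\bP\bH_{\cB}=\mathbf{0}$. The proof is finished by noting that $\theta\bb$ and $\eta^{3/2}\rho$ are both $\tO(\eta^2\omega/\rho)$.
\end{proof}

Call a function of $(\bz,\bs)$ \textit{tame} if it and its derivatives up to order three are $\tO(1)$, for $\bz$ near $\mathcal{K}$ and $\eta^\delta/2\leq\|\bs\|\leq2\eta^{-\delta}$. For functions of $R$, define
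\begin{align*}
\mathcal{A}U:=\Big(\frac{2m}{r^2}-2R\Big)U'+\frac{4R}{r^2}U''.
\end{align*}

\begin{lemma}\label{lem.corr}
The following hold for $t<t_*$.
\begin{enumerate}
\item[a)] If $\bm{\ell}$ is tame and $G=\rho\langle\bD^{-\top}\bm{\ell},\by\rangle$, then $\E_t\Delta G=\eta\rho\langle\bm{\ell},\by\rangle+\tO(\eta^2\omega)$.
\item[b)] If $\bQ$ is tame and symmetric, $\bD^\top\bM+\bM\bD=-\bQ$, and $G=\by^\top\bM\by$, then
\begin{align*}
\E_t\Delta G=-\eta\,\by^\top\bQ\by+\eta^2\tr(\bQ\bC)+\tO(\eta^2\omega).
\end{align*}
\item[c)] If $U(\|\bs\|^2)$ is tame, $\Psi$ is a fixed smooth function on $\Gamma$, and $G=(\eta^2/\theta)\Psi(\bz)U(R)$, then $\E_t\Delta G=\eta^2\Psi\,\mathcal{A}U+\tO(\eta^2\omega)$.
\end{enumerate}
In all three cases, $G=\tO(\rho^2)$ and $\Delta G=\tO(\eta\omega)$.
\end{lemma}
\begin{proof}
By \eqref{eq.lyap}, $\|e^{u\bD}\|^2\leq C\eta^{-\delta}e^{-c\eta^\delta u}$ for $u\geq0$. Integrating over $u$ shows that the inverses of $\bD$ and of the map $\bM\mapsto\bD^\top\bM+\bM\bD$ have norm $\tO(1)$. Differentiating the defining equations then shows that $\bc:=\bD^{-\top}\bm{\ell}$ and $\bM$ are tame. Recall that $\eta/\rho=\sqrt{2\theta}/r$. By Lemma \ref{lem.step} and Taylor's formula, every tame function $\Phi$ obeys
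\begin{align}\label{eq.tame}
\Delta\Phi=(\eta/\rho)\,\partial_{\bs}\Phi[\bP\bzeta]+\tO(\eta)=\tO(\sqrt\theta),\qquad\E_t\Delta\Phi=\tO(\theta).
\end{align}

For a), expand
\begin{align*}
\E_t\Delta G=\rho\langle\bc,\E_t\Delta\by\rangle+\rho\langle\E_t\Delta\bc,\by\rangle+\rho\,\E_t\langle\Delta\bc,\Delta\by\rangle.
\end{align*}
The first term is $\eta\rho\langle\bm{\ell},\by\rangle+\tO(\eta^2\omega)$. The second is $\tO(\rho\theta\sqrt\eta)=\tO(\eta^{2+\alpha/2})$. In the third, the leading parts of $\Delta\bc$ and $\Delta\by$ are linear in $\bP\bzeta$ and $\bN\bzeta$, which are uncorrelated. What remains is $\rho\,\tO(\eta^2)$.

For b), the terms of $\E_t\Delta G$ that contain $\Delta\bM$ are $\tO(\eta\theta+\eta^{3/2}\sqrt\theta)=\tO(\eta^2\omega)$ by \eqref{eq.tame}. The others are
\begin{align*}
2\by^\top\bM\,\E_t\Delta\by+\E_t[\Delta\by^\top\bM\Delta\by]=-\eta\,\by^\top\bQ\by+\eta^2\tr(\bM\bm{\Sigma})+\tO(\eta^2\omega).
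\end{align*}
The first identity in \eqref{eq.lyap} gives $\tr(\bM\bm{\Sigma})=\tr(\bQ\bC)$.

For c), expand $U(\|\bs\|^2)$ to second order. Using $\bP\bs=\bs$ and $\tr\bP=m$, we obtain
\begin{align}\label{eq.radial}
\E_t\Delta U=\theta\mathcal{A}U+\tO(\eta^{3/2}+\eta\sqrt\theta+\theta^{3/2})=\theta\mathcal{A}U+\tO(\theta\omega).
\end{align}
The terms $U\,\E_t\Delta\Psi$ and $\Delta\Psi\,\Delta U$ are also $\tO(\theta\omega)$.

The bounds on $G$ and $\Delta G$ follow from $\by=\tO(\sqrt\eta)$, $\Delta\by=\tO(\eta)$, $\eta^2/\theta=\cO(\rho^2)$ and \eqref{eq.tame}.
\end{proof}

\begin{lemma}\label{lem.confine}
The probability that $t_*\leq T/\eta^2$ and the second or third condition in \eqref{eq.stop} fails at $t_*$ tends to zero.
\end{lemma}
\begin{proof}
Let $\bar t=\min\{t_*,\lfloor T/\eta^2\rfloor\}$ and $W=R^j+R^{-j}$. We have
\begin{align*}
\mathcal{A}R^j=-2jR^j+\cO(R^{j-1}),\qquad\mathcal{A}R^{-j}=2jR^{-j}-\frac{2j(m-2j-2)}{r^2}R^{-j-1}.
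\end{align*}
Since $m\geq2j+3$, this gives $\mathcal{A}W\leq C-W$. The first three derivatives of $W$ in $\bs$ are $\tO(W)$, so \eqref{eq.radial} holds for $W$ with error $\tO(\theta\omega W)$. Thus $\E_t\Delta W\leq C\theta$, and $\E W_{\bar t}\leq C/\eta$. A failure of the third condition forces $W\geq\eta^{-2j\delta}\geq\eta^{-2}$, and therefore has probability $\cO(\eta)$.

Next let $E=\by^\top\bS\by/\eta$. Apply Lemma \ref{lem.corr} b) with $\bM=\bS$, for which $\tr(\bQ\bC)=(p-m)(2+\gamma)/2$. With \eqref{eq.lyap}, this yields
\begin{align*}
\E_t\Delta E\leq\eta\big(-c\eta^\delta E+C\eta^{-\delta}\big).
\end{align*}
The Cauchy--Schwarz inequality for $\bS$, the bound $\|\Delta\by\|\leq C\eta^{1-\delta}$, and \eqref{eq.tame} give $(\Delta E)^2\leq C\eta(\eta^{-3\delta}E+1)$. With $\lambda=\eta^{5\delta}$, we obtain
\begin{align*}
\E_te^{\lambda\Delta E}\leq1+\lambda\eta\big(-c\eta^\delta E+C\eta^{2\delta}E+C\eta^{-\delta}\big).
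\end{align*}
For small $\eta$, this is at most one when $E\geq\eta^{-3\delta}$. When $E<\eta^{-3\delta}$, the next value of $e^{\lambda E}$ is bounded by a constant. Hence $\E e^{\lambda E_{\bar t}}\leq C\eta^{-2}$. A failure of the second condition forces $\lambda E\geq\eta^{-\delta}/2$, and Markov's inequality finishes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm.limit}}

\begin{proof}
\textbf{The drift of VaSSO.} Let $\phi$ be smooth on $\Gamma$, let $F=\phi\circ\pi$, and take $t<t_*$. By Lemma \ref{lem.step} and (G2),
\begin{align}\label{eq.dF}
\E_t\Delta F=-\eta\,\E_t\langle\nabla F(\bx),\nabla f_{\cB}(\bx+\beps)\rangle+\frac{\eta^2}{2}\Delta_\Gamma\phi+\tO(\eta^{5/2}).
\end{align}
Put $\bh=\bx+\beps-\bz=\tO(\rho)$, and expand both factors at $\bz$:
\begin{align*}
\nabla F(\bx)=\nabla\phi+\nabla^2F\,\ba+\tO(\eta),\qquad\nabla f_{\cB}(\bx+\beps)=\bH_{\cB}\bh+\tfrac12\nabla^3f_{\cB}[\bh,\bh]+\tO(\rho^3).
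\end{align*}
The vector $\bH_{\cB}\bh$ is normal. By (G2), it is orthogonal to both $\nabla\phi$ and $\nabla^2F\,\ba$. Therefore
\begin{align}\label{eq.inner}
\langle\nabla F(\bx),\nabla f_{\cB}(\bx+\beps)\rangle=\tfrac12\nabla^3f_{\cB}[\nabla\phi,\bh,\bh]+\tO(\rho^3).
\end{align}
Insert \eqref{eq.point}. The term $\nabla^3f_{\cB}[\nabla\phi,\be,\be]$ vanishes by (G1), and the errors total $\tO(\rho^3+\rho\eta^{1/2+\alpha})=\tO(\eta\omega)$. Since $\be$ and $\bv$ do not depend on the current minibatch,
\begin{align*}
\E_t\Delta F=\frac{\eta^2}{2}\Delta_\Gamma\phi-\eta\rho\,\nabla^3f[\nabla\phi,\be,\bv]-\frac\eta2\nabla^3f[\nabla\phi,\bv,\bv]+\tO(\eta^2\omega).
\end{align*}

We now remove the fast variables. Define tame $\bm{\ell}$ and $\bQ$ by
\begin{align*}
\langle\bm{\ell},\by\rangle=\nabla^3f[\nabla\phi,\be,\ba+\gamma\bb],\qquad\by^\top\bQ\by=-\tfrac12\nabla^3f[\nabla\phi,\ba+\gamma\bb,\ba+\gamma\bb].
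\end{align*}
Let $G_1$ and $G_2$ be given by parts a) and b) of Lemma \ref{lem.corr}. If $(\ba,\bb)$ has covariance $\bC$, then $\ba+\gamma\bb$ has covariance $\frac12(1-\gamma+\gamma^2)\bH^+$. Hence (G3) gives $\tr(\bQ\bC)=-\psi(R)\Psi(\bz)$, where
\begin{align*}
\psi(R):=1-R^{-1/2}+R^{-1},\qquad\Psi:=\tfrac14\langle\nabla\phi,\nabla\log\pdet\bH\rangle.
\end{align*}
It follows that
\begin{align*}
\E_t\Delta(F+G_1+G_2)=\eta^2\big(\tfrac12\Delta_\Gamma\phi-\psi(R)\Psi\big)+\tO(\eta^2\omega).
\end{align*}

Next we average over $R$. Let $\varpi(R)\propto R^{m/2-1}e^{-r^2R/2}$ be the density of $\chi^2/r^2$. Then $\int\psi\varpi=\beta$ by \eqref{eq.beta}, and $\mathcal{A}U=4(R\varpi U')'/(r^2\varpi)$. The equation $\mathcal{A}U=\psi-\beta$ is thus solved by
\begin{align*}
U(1)=0,\qquad U'(R)=\frac{r^2}{4R\varpi(R)}\int_0^R(\psi-\beta)\varpi=-\frac{r^2}{4R\varpi(R)}\int_R^\infty(\psi-\beta)\varpi.
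\end{align*}
The two expressions give $|U'|\leq C/R$ for $R\leq1$ and $R\geq1$, respectively. The equation itself then bounds $U''$ and $U'''$ by $C(R+1/R)^3$, so $U$ is tame. With $G_3$ from Lemma \ref{lem.corr} c), and $G^\phi:=G_1+G_2+G_3$, we conclude that
\begin{align}\label{eq.final}
\E_t\Delta(F+G^\phi)=\eta^2\big(\mathcal{L}\phi(\bz)+o(1)\big),\qquad G^\phi=o(1),\qquad\Delta G^\phi=\tO(\eta\omega),
\end{align}
uniformly for $t<t_*$. Here $\mathcal{L}\phi=\frac12\Delta_\Gamma\phi-\beta\Psi$ is the generator \eqref{eq.gen} with $V=\frac\beta2\log\pdet\bH$.

\textbf{The drift of SAM.} Now $\rho=r\sqrt\eta$, and we take $\omega=\eta^{1/4}$. The variables $\bb$ and $\bs$ are absent, so $\by=\ba$. Since $p\geq2$, the mean of $1/\|\bzeta\|$ is bounded. Moreover,
\begin{align*}
\Big\|\beps-\rho\frac{\bzeta}{\|\bzeta\|}\Big\|\leq\frac{2\rho\|\nabla f_{\cB}(\bx)\|}{\|\bzeta\|}=\frac{\tO(\eta)}{\|\bzeta\|}.
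\end{align*}
Given the past and the minibatch, $\beps$ therefore has mean $\tO(\eta)$ and second moment $\rho^2\bI/p+\tO(\eta^{3/2})$. Hence $\Delta\bx=-\eta\bzeta+\tO(\eta^{3/2})$ and $\E_t\Delta\ba=-\eta\bH\ba+\tO(\eta^2)$. Lemma \ref{lem.corr} b) and the bound on $\by$ in Lemma \ref{lem.confine} follow as before, with $\bD=-(\bH+\bP)$, $\bm{\Sigma}=\bN$, $\bC=\bH^+/2$ and $\bS=\bI/2$. In this case $\Delta\bM=\tO(\eta)$ has conditional mean $\tO(\eta^{3/2})$.

Equations \eqref{eq.dF} and \eqref{eq.inner} remain valid with $\bh=\ba+\beps$. By (G3), they give
\begin{align*}
\E_t\Delta F=\frac{\eta^2}{2}\Delta_\Gamma\phi-\frac\eta2\nabla^3f[\nabla\phi,\ba,\ba]-\frac{\eta^2r^2}{2p}\langle\nabla\phi,\nabla\tr\bH\rangle+\tO(\eta^{5/2}).
\end{align*}
Adding the quadratic corrector replaces the second term by $-\eta^2\Psi$. This proves \eqref{eq.final} with the potential of SAM.

\textbf{Passing to the limit.} We use the following case of \citep[Theorem 7.4.1]{ethier1986}. Let $\mathbf{m}$ and $\bm{\sigma}$ be bounded Lipschitz coefficients on $\R^p$. Suppose that adapted sequences start at $\bx_0+o(1)$. Suppose also that, uniformly, their increments are $o(1)$, with conditional mean $\eta^2(\mathbf{m}+o(1))$ and conditional covariance $\eta^2(\bm{\sigma}\bm{\sigma}^\top+o(1))$. On the time scale $\eta^{-2}$, they then converge weakly to the diffusion with drift $\mathbf{m}$ and noise coefficient $\bm{\sigma}$.

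Apply \eqref{eq.final} to the coordinate functions $\phi_i(\bz)=z_i$, and let $\hat z_i=z_i+G^{\phi_i}$. Before $t_*$, we have $\Delta\hat\bz=-\eta\bP\bzeta+\tO(\eta\omega)$. The conditions therefore hold with $m_i=\mathcal{L}\phi_i$ and $\bm{\sigma}=\bP$, which are the coefficients of $X$ in $\R^p$. Extend these coefficients from a neighborhood of $\mathcal{K}$ to bounded Lipschitz functions, and continue $\hat\bz$ after $t_*$ by the corresponding Euler scheme. Then $\hat\bz$ converges to a diffusion that agrees with $X$ until it leaves $\mathcal{K}$.

If $X$ does not explode, it stays well inside the ball defining $\mathcal{K}$ up to time $T$, with probability as close to one as desired. By the convergence just proved and Lemma \ref{lem.confine}, the same is then true of the event $t_*>T/\eta^2$ for small $\eta$. On this event, $\bx_t-\hat\bz_t=o(1)$ uniformly. This proves the weak convergence.

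\textbf{Equilibrium.} Being closed in $\R^p$, the manifold $\Gamma$ is complete. The diffusion of a complete connected weighted manifold of finite total measure does not explode \citep[Theorem 11.8]{grigoryan2009}. Its semigroup is self-adjoint on $L^2(\mu)$, and its transition density at time one lies in $L^2(\mu)$. By connectedness, the kernel of the generator consists of the constants. The spectral theorem thus shows that the density of $X_T$ tends to one in $L^2(\mu)$.
\end{proof}

\section{Missing proofs for generalization}

\subsection{Useful lemmas}

This subsection works in the setting of Theorem \ref{thm.sparse}, and no constant depends on $\tau$. Let $s_j=u_j^2+v_j^2\geq2|w_j|$, so that $\bK=\bA\,\mathrm{diag}(\bs)\bA^\top$. The Cauchy--Binet formula gives
\begin{align}\label{eq.cb}
\det\bK=\sum_{|I|=n}(\det\bA_I)^2\prod_{j\in I}s_j.
\end{align}
Write $s_{(n)}$ and $|w|_{(n)}$ for the $n$th largest of the $s_j$ and of the $|w_j|$.

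\begin{lemma}\label{lem.geom}
There is $\tau_0\in(0,\frac12]$ such that Assumption \ref{as.2} holds for $0<\tau\leq\tau_0$. Moreover, $\|\bw-\bw^*\|\leq Cs_{(n)}$ at every point of $\Gamma$ with $s_{(n)}\leq c$.
\end{lemma}
\begin{proof}
Let $\bA\bw=\by$, and let $I$ index the $n-1$ largest $|w_j|$. The distance from $\by$ to the span of $\bA_I$ is at most $C|w|_{(n)}$. By Assumption \ref{as.4}, this distance is at least a constant if $S\not\subseteq I$ and $\tau$ is small. It is at least $c\tau$ if $S\subseteq I$. Thus $s_{(n)}\geq2|w|_{(n)}\geq c\tau$, and $\bK\succ\mathbf{0}$ on $\Gamma$ by \eqref{eq.cb}. If $s_{(n)}$ is small enough, then $S\subseteq I$, and
\begin{align*}
\bA_I(\bw-\bw^*)_I=\tau\bxi-\bA_{I^c}\bw_{I^c}.
\end{align*}
Since $\bA_I$ is injective, this gives $\|\bw-\bw^*\|\leq C(\tau+s_{(n)})\leq Cs_{(n)}$.

It remains to prove connectedness. Without changing $\bw$, each point of $\Gamma$ can be moved to one with $u_j=\sigma_j\sqrt{|w_j|}$ and $v_j=\sigma_j\,\mathrm{sign}(w_j)\sqrt{|w_j|}$, for some signs $\sigma_j$. For fixed signs, these points are a continuous image of the affine space $\{\bA\bw=\by\}$. Two sign patterns that differ only at $j$ meet at a solution with $w_j=0$. Such a solution exists, because the other $d-1\geq n$ columns span $\R^n$.
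\end{proof}

We next give coordinates for the measure $\nu$ in \eqref{eq.nu}. The points of $\Gamma$ with some $w_j=0$ form a null set. Elsewhere, write $u_j=\pm\sqrt{|w_j|}e^{\varphi_j}$, so that $\mathrm{d}u_j\mathrm{d}v_j=\mathrm{d}w_j\mathrm{d}\varphi_j$ and $s_j=2|w_j|\cosh2\varphi_j$. For any $I$ of size $n$, the constraint determines $\bw_I$ from the other entries. On each of the $2^n$ sign branches, therefore,
\begin{align}\label{eq.chart}
\mathrm{d}\nu=\frac{1}{|\det\bA_I|}\prod_{j\notin I}\mathrm{d}u_j\mathrm{d}v_j\prod_{j\in I}\mathrm{d}\varphi_j.
\end{align}
Let $b=(\beta-1)/2>0$, and let $\mathrm{d}\tilde\mu=(\det\bK)^{-b}\mathrm{d}\nu$ be the unnormalized equilibrium. Note that $\kappa=b(n-k)-(d-n)$, and set
\begin{align*}
M(R):=R^{-\kappa}\min\{1,R^{-bk}\}.
\end{align*}

\begin{lemma}\label{lem.shell}
For every $R>0$, we have $\tilde\mu(R\leq s_{(n)}<2R)\leq CM(R)$. Moreover, $\tilde\mu(\Gamma)\geq c\sum_{l\geq0}M(2^l\tau)$.
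\end{lemma}
\begin{proof}
For the upper bound, split the shell according to the set $I$ of the $n$ largest $s_j$, and use \eqref{eq.chart}. By \eqref{eq.cb}, $\det\bK\geq c\prod_{j\in I}s_j$. Since $\cosh(x+x')\geq\cosh x\cosh x'$ for $x,x'\geq0$, each $j\in I$ contributes
\begin{align}\label{eq.hyper}
\int_\R\mathbf{1}\{s_j\geq R\}\,s_j^{-b}\,\mathrm{d}\varphi_j\leq C\max\{R,|w_j|\}^{-b}.
\end{align}
Each pair with $j\notin I$ lies in a disk of area $2\pi R$. The shell thus has mass at most $CR^{d-n-bn}=CR^{-\kappa-bk}$, which suffices when $R$ is bounded below. For small $R$, Lemma \ref{lem.geom} gives $|w_j|\geq|w_j^*|/2>R$ for $j\in S$. Then $S\subseteq I$, and $k$ of the factors \eqref{eq.hyper} are bounded by a constant. The bound improves to $CR^{-\kappa}$.

For the lower bound, fix $I\supseteq S$ of size $n$, and let $R\geq\tau$. Consider the points with $R\leq s_j<2R$ for $j\notin I$, and $|\varphi_j|\leq1$ for $j\in I$. Their $\nu$-measure is $cR^{d-n}$. Solving for $\bw_I$ shows that $\|\bw-\bw^*\|\leq CR$ there. Hence $s_j\leq CR$ for $j\notin S$, and $s_j\leq C\max\{1,R\}$ for $j\in S$. By \eqref{eq.cb}, $\det\bK\leq CR^{n-k}\max\{1,R\}^k$, so the set has mass at least $cM(R)$. These sets are disjoint for $R=2^l\tau$.
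\end{proof}

\subsection{Proof of Theorem \ref{thm.exact}}

\begin{proof}
Let $\mathcal{R}(\bx)$ be the largest norm of the residual vector $(h_i(\bx+\beps)-y_i)_i$ over $\|\beps\|\leq\rho$. Problem \eqref{eq.prob} amounts to minimizing $\mathcal{R}$.

Consider the memorizing point with $\bu=\bv=\mathbf{0}$, $u_i'v_i'=y_i$ and $|u_i'|=|v_i'|$. Its residual under a perturbation has a linear part of norm at most $\rho\sqrt{2\|\by\|_\infty}$. The quadratic part has norm at most $\sqrt n\rho^2/2$, because the columns of $[\bZ,\bI]$ have norm at most $\sqrt n$. Thus
\begin{align*}
\min\mathcal{R}\leq\rho\sqrt{2\|\by\|_\infty}+\sqrt n\,\rho^2/2.
\end{align*}
Now take any $\bx$, and perturb only $(u_j,v_j)$. A move of length $\rho$ along $\pm(1,1)$ raises $w_j$ by $\rho|u_j+v_j|/\sqrt2+\rho^2/2$. A move along $\pm(1,-1)$ lowers it by $\rho|u_j-v_j|/\sqrt2+\rho^2/2$. The two residuals differ by the $j$th column of $\bZ$ times the sum of these amounts. Since $|u_j+v_j|+|u_j-v_j|\geq2\sqrt{|w_j|}$, the triangle inequality gives
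\begin{align*}
\mathcal{R}(\bx)\geq\frac{\sqrt n}{2}\Big(\rho\sqrt{2|w_j|}+\rho^2\Big).
\end{align*}
At a minimizer, the two displays yield $|w_j|\leq4\|\by\|_\infty/n$. The second claim follows by restricting $\bw$ to the support of $\bw^*$.
\end{proof}

\subsection{Proof of Theorem \ref{thm.sparse}}

\begin{proof}
The proof of Lemma \ref{lem.geom} shows that $s_{(n)}\geq c\tau$ on $\Gamma$. By Lemma \ref{lem.shell}, $\tilde\mu(\Gamma)$ is therefore finite if and only if $\kappa+bk>0$. This condition reads $n>2d/(\beta+1)$, which proves iii) and the existence claims.

For i), we have $\kappa\geq0$. By Lemma \ref{lem.geom}, $\|\bw-\bw^*\|>\varepsilon$ implies $s_{(n)}\geq c\varepsilon$. Summing over dyadic shells bounds the mass of this event by $C\varepsilon^{-\kappa}$ if $\kappa>0$, and by $C\log(2/\varepsilon)$ if $\kappa=0$. In the two cases, $\tilde\mu(\Gamma)$ is at least $c\tau^{-\kappa}$ and $c\log(1/\tau)$, respectively. Dividing proves i).

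For ii), we have $-bk<\kappa<0$. Then $\tilde\mu(\Gamma)\geq c$, and $\sum_{l\in\mathbb{Z}}M(2^l)<\infty$. It thus suffices to treat one fixed shell $R\leq s_{(n)}<2R$. By \eqref{eq.chart} and \eqref{eq.hyper}, its part with $\|\bw-\bw^*\|\leq\varepsilon$ has mass at most
\begin{align*}
CR^{-bn}\sum_{|I|=n}\prod_{j\notin I}\mathrm{area}\big\{(u,v):u^2+v^2<2R,~|uv-w_j^*|\leq\varepsilon\big\}.
\end{align*}
This bound does not involve $\tau$. It tends to zero with $\varepsilon$, because $d>n$.
\end{proof}

\subsection{Proof of Theorem \ref{thm.label}}

\begin{proof}
\textbf{Part i).} The model is a diagonal linear network with design $\bA=[\bZ,\bI]$ and target $(\bw^*,\by^*-\bZ\bw^*)$. Almost surely, this target has $k+n-n_c$ nonzero entries.

We check Assumption \ref{as.4}. Almost surely, every square submatrix of $\bZ$ is nonsingular, so any $n$ columns of $\bA$ are independent. The condition on $\bxi$ holds because $\bxi$ has a density. Take a set $I$ of $n-1$ columns that misses part of the support, and let $\mathbf{n}$ be a unit normal to their span. This vector is not orthogonal to any column outside $I$. There are two cases.
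\begin{enumerate}
\item[\textbullet] If $I$ misses the identity column of a corrupted example $i$, then the $i$th entry of $\mathbf{n}$ is nonzero. Since $y_i^*$ is an independent Gaussian, $\langle\mathbf{n},\by^*\rangle\neq0$ almost surely.
\item[\textbullet] Otherwise, $\mathbf{n}$ vanishes on all corrupted examples, and $\langle\mathbf{n},\by^*\rangle=\langle\mathbf{n},\bZ\bw^*\rangle$. Some column of $\bZ$ in the support of $\bw^*$ lies outside $I$. It is independent of $\mathbf{n}$ and of the other columns, so the inner product is again nonzero almost surely.
\end{enumerate}
Theorem \ref{thm.sparse} now applies with $d+n$ columns and sparsity $k+n-n_c<n$. Its exponent is $b(n_c-k)-d$, as claimed.

\textbf{Part ii).} For all small $\tau>0$, the vector $\by$ lies outside the span of any $n-1$ columns. Assumption \ref{as.2} then holds as in Lemma \ref{lem.geom}. We also take $\tau\leq0.01$. All constants below are absolute.

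\textit{The equilibrium.} We have $\tr\bK=n\sum_j(u_j^2+v_j^2)+\sum_i(u_i'^2+v_i'^2)$. Put $L=2r^2/p$ and $\bom=L\bw$. Use \eqref{eq.chart} with $I$ equal to the identity columns, and integrate out the $\varphi_i$ in \eqref{eq.posterior}. For any event $\mathcal{E}$ concerning $\bom$, this gives
\begin{align}\label{eq.ratio}
\mu_{\rm SAM}(\mathcal{E})=\frac{\E[\Lambda\mathbf{1}_{\mathcal{E}}]}{\E[\Lambda]},\qquad\Lambda:=\prod_{i=1}^nK_0\Big(\frac{|Ly_i-(\bZ\bom)_i|}{n}\Big).
\end{align}
Under $\E$, the $\omega_j$ are independent, and each is a product of two independent standard Gaussians. The function $K_0(t)=\int_0^\infty e^{-t\cosh x}\mathrm{d}x$ satisfies
\begin{align}\label{eq.bessel}
K_0(t)\geq c\,e^{-1.05t},\qquad\int_\R K_0(|t|)\,\mathrm{d}t=\pi.
\end{align}
The first bound follows by restricting the integral to $\cosh x\leq1.05$, and the identity by Fubini's theorem. We take $\mathcal{E}=\{\|\bom-L\bw^*\|\leq\varepsilon_0L\}$.

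\textit{The data.} Fix disjoint sets $J$ and $J'$ of $\lceil d/3\rceil$ features each, outside the support of $\bw^*$. With probability tending to one,
\begin{align}\label{eq.good}
\|\by\|_1\leq0.85n,\qquad\bZ_J\bZ_J^\top\succeq(d/4)\bI.
\end{align}
For the first bound, $\bZ\bw^*$ is rotation invariant, and $\|\bZ\bw^*\|^2/n$ has mean one and variance at most $2/n$. It is thus a standard Gaussian vector times a scalar that tends to one in probability. Hence $\|\by^*\|_1/n$ and $\|\bxi\|_1/n$ tend to $\sqrt{2/\pi}<0.8$.

For the second, we use the matrix Chernoff bound \citep{tropp2012}. If independent positive semidefinite $n\times n$ matrices have spectral norm at most $B$, and their sum has mean $a\bI$, then the sum dominates $\frac34a\bI$ except with probability $ne^{-a/(32B)}$. Here $a=|J|\geq8n^2/3$ and $B=n$.

\textit{The denominator.} We have $\E\|\bZ\bom\|_1\leq\sqrt n\,\|\bZ\|=n\sqrt d$. Jensen's inequality, \eqref{eq.bessel} and \eqref{eq.good} give
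\begin{align}\label{eq.den}
\E[\Lambda]\geq c^n\exp\big(-0.9L-1.05\sqrt d\big).
\end{align}

\textit{The numerator.} The characteristic function of $\bZ_J\bom_J/n$ at $\bt\in\R^n$ is $\prod_{j\in J}(1+x_j)^{-1/2}$, where $x_j=\langle\bZ_j,\bt\rangle^2/n^2$. Let $\bar x=\|\bt\|^2/n$. Then $x_j\leq\bar x$, while \eqref{eq.good} and $d\geq8n^2$ give $\sum_jx_j\geq2n\bar x$. By concavity, $\log(1+x_j)\geq(x_j/\bar x)\log(1+\bar x)$. The characteristic function is therefore at most $(1+\|\bt\|^2/n)^{-n}$. In terms of Euler's gamma function,
\begin{align*}
\int_{\R^n}\Big(1+\frac{\|\bt\|^2}{n}\Big)^{-n}\mathrm{d}\bt=(\pi n)^{n/2}\,\frac{\mathsf{\Gamma}(n/2)}{\mathsf{\Gamma}(n)}\leq C^n.
\end{align*}
Thus $\bZ_J\bom_J/n$ has a density bounded by $C^n$, and \eqref{eq.bessel} yields $\E[\Lambda\,|\,\bom_{J^c}]\leq(C\pi)^n$. In particular, the equilibrium exists.

The event $\mathcal{E}$ implies both $\langle\bom,\bw^*\rangle\geq(1-\varepsilon_0)L$ and $\|\bom_{J'}\|\leq\varepsilon_0L$. Neither condition involves $\bom_J$. For $\lambda=0.97$,
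\begin{align*}
\E e^{\lambda\langle\bom,\bw^*\rangle}=\prod_j\big(1-\lambda^2(w_j^*)^2\big)^{-1/2}\leq(1-\lambda^2)^{-1/2}.
\end{align*}
If $\varepsilon_0\leq0.02$, the first condition thus has probability at most $Ce^{-0.95L}$. Combining this with \eqref{eq.ratio}, \eqref{eq.den} and $n\leq\sqrt d$, we find an absolute constant $C_1$ such that
\begin{align*}
\mu_{\rm SAM}(\mathcal{E})\leq e^{C_1\sqrt d+0.9L}\min\Big\{e^{-0.95L},~\mathbb{P}\big(\|\bom_{J'}\|\leq\varepsilon_0L\big)\Big\}.
\end{align*}

\textit{All radii.} Set $\varepsilon_0=1/(200(C_1+1))$. If $L\geq20(C_1+1)\sqrt d$, the first entry of the minimum gives the bound $e^{-\sqrt d}$. Otherwise, $\varepsilon_0L\leq\sqrt d/10$. The variable $\|\bom_{J'}\|^2$ is a sum of at least $d/3$ independent nonnegative terms, with mean $1$ and second moment $9$. By Chernoff's bound, it is below $d/100$ with probability at most $e^{-cd}$. Hence $\mu_{\rm SAM}(\mathcal{E})\leq e^{C\sqrt d-cd}\leq e^{-\sqrt d}$ for large $n$. The two cases cover every $r>0$.
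\end{proof}

\subsection{Proof of Theorem \ref{thm.quad}}

\begin{proof}
Almost surely, any $d$ inputs are linearly independent, and all $y_i^*>0$. Since $n>d$, the map $\bU\mapsto(h_i(\bU))_i$ is proper, so $\Gamma$ is compact. It is the image of
\begin{align*}
\{\bM\succeq\mathbf{0}:\bz_i^\top\bM\bz_i=y_i\text{ for all }i\}\times\{\mathbf{O}\in\R^{d\times N}:\mathbf{O}\mathbf{O}^\top=\bI\}
\end{align*}
under $(\bM,\mathbf{O})\mapsto\bM^{1/2}\mathbf{O}$. The first factor is convex, and the second is connected because $N>d$. Thus Assumption \ref{as.2} holds, and the equilibrium exists.

The matrix $\bK$ has entries $4\langle\bz_i,\bz_l\rangle\,\bz_i^\top\bM\bz_l$, and is therefore a linear function $\bK(\bM)$ of $\bM=\bU\bU^\top$. When $\bM=\bM^*$, the differential of $\bU\mapsto\bU\bU^\top$ has rank $dk-k(k-1)/2<n$. Hence $\det\bK(\bM^*)=0$.

\textbf{Wrong interpolators are nondegenerate.} We claim that, almost surely, $\bK\succ\mathbf{0}$ at every $\bU$ that fits $\by^*$ and has $\mathbf{E}:=\bU\bU^\top-\bM^*\neq\mathbf{0}$. For such a point, the set $I=\{i:\mathbf{E}\bz_i=\mathbf{0}\}$ has at most $d-1$ elements.

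Fix such an index set $I$ and the inputs in it. The algebraic set $\{\bU:\mathbf{E}\bz_i=\mathbf{0}\text{ for }i\in I\}$ is a finite union of smooth manifolds. Let $\mathcal{W}$ be one of them, and consider
\begin{align*}
\big(\bU,(\bz_i)_{i\notin I}\big)\mapsto\big(\bz_i^\top\mathbf{E}\bz_i\big)_{i\notin I}
\end{align*}
on the open set where $\bU\in\mathcal{W}$ and $\mathbf{E}\bz_i\neq\mathbf{0}$ for all $i\notin I$. This map is a submersion, as its derivatives in the inputs show. By the parametric transversality theorem, for almost every $(\bz_i)_{i\notin I}$, zero is a regular value of the map in $\bU$ alone. The exceptional set of samples is semialgebraic, hence measurable, and Fubini's theorem shows that it is null.

Directions tangent to $\mathcal{W}$ leave $h_i$ unchanged for $i\in I$. The range of $\bJ$ therefore contains every vector supported outside $I$. Any $\bc$ with $\bJ^\top\bc=\mathbf{0}$ is thus supported on $I$, and satisfies $\sum_{i\in I}c_i\bz_i(\bU^\top\bz_i)^\top=\mathbf{0}$. These $\bz_i$ are independent, and $\|\bU^\top\bz_i\|^2=y_i^*>0$. Hence $\bc=\mathbf{0}$, which proves the claim.

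\textbf{Concentration.} Let $\mathcal{F}=\{\bU:\|\bU\bU^\top-\bM^*\|\geq\varepsilon\}$. If no point of $\mathcal{F}$ fits $\by^*$, then by properness none fits a nearby $\by$, and we are done. Otherwise, let $\bU_0\in\mathcal{F}$ fit $\by^*$. By the claim and properness, there is $c_1>0$ such that $\det\bK\geq c_1$ on $\Gamma\cap\mathcal{F}$ for all $\by$ near $\by^*$.

The matrices $\bM_t=(1-t)\bM^*+t\bU_0\bU_0^\top$ also fit $\by^*$. For $0<t\leq1$, they satisfy $\bK(\bM_t)\succeq t\bK(\bU_0\bU_0^\top)\succ\mathbf{0}$, and $\det\bK(\bM_t)\to0$ as $t\to0$. Fix $t>0$ with $\det\bK(\bM_t)<c_1/2$, and factor $\bM_t=\bU_t\bU_t^\top$. The output map is a submersion at $\bU_t$. For all $\by$ near $\by^*$, the set $\mathcal{G}=\Gamma\cap\{\det\bK<c_1/2\}$ is therefore nonempty and open in $\Gamma$. The density of $\mu_{\rm VaSSO}$ is proportional to $(\det\bK)^{-\beta/2}$, and so
\begin{align*}
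\mu_{\rm VaSSO}(\mathcal{F})\leq\frac{\mathrm{vol}(\Gamma)}{\mathrm{vol}(\mathcal{G})}\,2^{-\beta/2}.
\end{align*}
This completes the proof.
\end{proof}

\end{document}
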